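# A Walshness threshold: stably gapped trivial ground states are polynomial-size Boltzmann machines in a finite-depth basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded Walshness guarantees a compact neural representation of a quantum state, but interacting ground states typically have extensive Walshness. We show that a small Walshness *per site* suffices for finite-range, stably gapped Hamiltonians in any fixed dimension. Here "stably" means that the ground state remains unique and gapped under all weak perturbations with sufficiently fast power-law decay. Suppose the Walshness at every site lies below a threshold independent of the number $n$ of qubits. Then, after one layer of bounded-size gates that preserves the Walsh spectrum, a complex restricted Boltzmann machine with $\mathrm{poly}(n/\varepsilon)$ hidden units reproduces every amplitude to relative error $\varepsilon$. A finite-depth change of basis reaches the threshold exactly when the state is in the trivial phase. Given that basis, the ground energy can be computed classically to additive error $\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$. The energy is also analytic in the couplings, with a radius independent of $n$. No weak-coupling or sign assumption is needed.

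***Introduction.*** A spectral gap is expected to make a many-body ground state simple enough to describe classically. In one dimension this is established. Gapped ground states have compact matrix product representations that can be found efficiently [1] and converted into neural quantum states (NQS) [2,3].

Much less is known in higher dimensions. Two-dimensional gapped ground states were recently shown to admit tensor networks of polynomial bond dimension [4], but that result provides no way to evaluate them. If conditional correlations decay exponentially, neural networks of size $n^{O(\log^{D-1}n)}$ reproduce the Born distribution in $D$ dimensions [5]. Even in the trivial phase, the general method for computing observables to inverse-polynomial accuracy takes quasi-polynomial time [6]. Polynomial time is known at weak coupling, where perturbation theory converges [7].

Paul, Chen, Jiang, Zhao and Luo [8], building on Ref. [9], proposed *Walshness* as a measure of neural representability and as a criterion for choosing a basis. They proved that Walshness $\omega$ permits a network of size $n^{O(\omega)}$, and observed numerically that minimizing it often helps training. They also suggested minimizing it over finite-depth circuits. Their ground-state examples have $\omega\propto n$, however, where the size bound is no better than listing all amplitudes. This leaves two questions. Can a small *density* of Walshness guarantee a polynomial-size network? For which ground states can a change of basis make the density small enough?

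In this work, we answer both for stably gapped Hamiltonians. Below a threshold for the Walshness at each site, the ground state is a polynomial-size restricted Boltzmann machine (RBM), up to a layer of sign flips that leaves the Walshness unchanged. Finite-depth circuits reach the threshold precisely in the trivial phase. The proof shows that every stable point of that phase, however strongly coupled, has a convergent expansion in a suitable finite-depth basis.

We first state the results and explain the main ideas, then give the consequences for classical simulation. The End Matter constructs the basis, and the Supplemental Material contains the remaining proofs.

***Main definitions and results.*** Place $n=L^D$ qubits on a $D$-dimensional torus with the sup-norm distance. For an interaction $V=\sum_AV_A$, with $V_A$ supported on the set $A$, define
$$\|V\|_p=\max_j\sum_{A\ni j}(1+\operatorname{diam}A)^p\,\|V_A\|.$$
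We consider Hamiltonians $H$ with $\|H\|_0\le1$ whose terms have diameter at most $R$. Translation invariance is not assumed.

We call $H$ *stably gapped* if $H+V$ has a unique ground state and a gap at least $\gamma$ for every Hermitian $V$ with $\|V\|_p\le\delta$. The positive parameters $R,\gamma,\delta,p$ are arbitrary but independent of $L$. Thus $H$ lies in the interior of a gapped phase. This holds, for example, for frustration-free models with a unique ground state, a local gap and local topological order [10].

The Walsh spectrum $p_\psi(\boldsymbol r)$ of a state $|\psi\rangle=\sum_{\boldsymbol s}\psi(\boldsymbol s)|\boldsymbol s\rangle$ is its outcome distribution in the $\sigma^x$ basis. The fixed-basis Walshness of Ref. [8] is $\mathrm W^Z_\alpha=\alpha^{-1}\log\mathbb E\,e^{\alpha|\boldsymbol r|_1}$. We use its local counterpart, the *site Walshness*
$$w[\psi]=\max_j\Pr_{\boldsymbol r\sim p_\psi}[r_j=1]=\max_j\Big\langle\frac{1-\sigma^x_j}{2}\Big\rangle .$$
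For a translation-invariant state, $w=\mathrm W_0^Z/n\le\mathrm W_\alpha^Z/n$, where $\mathrm W_0^Z$ is the limit $\alpha\to0$.

A circuit has *range* $d$ if it consists of layers of disjoint gates, and the largest gate diameters of the layers sum to at most $d$. Range zero gives the single-site rotations of Ref. [8]. A *sign layer* partitions the lattice into boxes and applies to each box a gate that is diagonal in the $\sigma^x$ basis, with entries $\pm1$. It does not change the Walsh spectrum.

An RBM is a constant multiple of
$$e^{\sum_ja_jx_j}\prod_i2\cosh\Big(b_i+\sum_jW_{ij}x_j\Big),\qquad x_j=(-1)^{s_j},$$
with complex parameters. The index $i$ labels its hidden units.

**Theorem 1 (Walshness threshold).** *There are $w_0,a>0$, depending only on $D,R,\gamma,\delta,p$, with the following property. Fix $d\ge0$ and let $L$ be sufficiently large. Let $\psi$ be the ground state of a stably gapped $H$, and suppose a circuit $U$ of range $d$ satisfies*
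$$w[U\psi]\le w_0\,(1+d)^{-a}.\tag{1}$$
*Then there is a sign layer $\Theta$, with box size bounded independently of $L$, such that $\Psi=\Theta U\psi$ has no vanishing amplitude. For every $0<\varepsilon<1$, some RBM satisfies*
$$\left|\frac{\Psi_{\rm RBM}(\boldsymbol s)}{\Psi(\boldsymbol s)}-1\right|\le\varepsilon\quad\text{for all }\boldsymbol s.$$
*It has $\mathrm{poly}(n/\varepsilon)$ hidden units, each connected to $O(\log(n/\varepsilon))$ spins. Heat-bath updates of one box at a time sample its Born distribution with mixing time $O(n\log n)$.*

The degree of the polynomial depends on $d$ and on the fixed parameters. Already at $d=0$, the theorem applies to states of extensive Walshness.

The proof has three steps. Call a departure from $|+\rangle$ an excitation, and let $N$ count excited cells of a coarse-grained lattice.

First, small site Walshness forces the terms of $UHU^\dagger$ that create excitations from the vacuum to be small. Removing them and their adjoints leaves a Hamiltonian $H_0$ with $|+\rangle^{\otimes n}$ as an eigenstate. A rigidity lemma shows that this eigenstate is the ground state. Stability then gives $H_0\ge\mu N$ for some $\mu>0$.

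Second, the excitations of $H_0$ still move, branch and interact strongly, so an expansion in their histories cannot be bounded term by term. We add a complex chemical potential $zN$. For large $\operatorname{Re}z$, the histories that visit a given set of blocks have very small total weight. For $\operatorname{Re}z=-\mu$, their sum is bounded because $H_0\ge\mu N$. Hadamard's three-lines theorem transfers the smallness to the physical point $z=0$.

Third, this controls the expansion in Hilbert-space norm, whereas $\log\psi(\boldsymbol s)$ requires pointwise control. A direct conversion loses a factor exponential in the volume of a block. Random signs on the Walsh modes reduce the loss to the square root of that volume, and the Lovász local lemma gives signs that work everywhere at once.

The resulting terms of $\log\Psi$ decay exponentially in the *number of blocks* needed to connect their support. We therefore keep only connected sets of $O(\log n)$ blocks. Decay in the diameter alone would require balls of $\log^Dn$ sites, and hence quasi-polynomial size.

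The closest antecedent is Yarotsky's expansion for relatively bounded perturbations [11], which builds on Kennedy and Tasaki [12]. It combines space-time blocks, inclusion–exclusion and complex-analytic bounds, and it assumes relative bounds on local parts of the Hamiltonian. Here one global inequality suffices, and we derive it from stability. We also use the exponential form of the ground state familiar from Refs. [7,13], and the random signs of Salem, Zygmund and Kahane [14]. The removal of creation terms is related to the treatment of metastable states in Ref. [15].

We say that $\psi$ is in the *trivial phase* if it is obtained from $|+\rangle^{\otimes n}$ by evolving for unit time with an interaction $G(t)$ for which every norm $\|G(t)\|_{p'}$ is bounded uniformly in $t$ and $L$. By quasi-adiabatic continuation [16], this includes all ground states joined to a paramagnet by a smooth, uniformly gapped path of finite-range Hamiltonians.

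**Theorem 2 (Trivial phase).** *For the ground states $\psi$ of a stably gapped family, the following are equivalent.*

1. *$\psi$ is in the trivial phase.*
2. *The infimum of $w[U\psi]$ over circuits of range $d$ decays faster than every power of $d$, uniformly in $L$.*
3. *For some fixed $d$, Eq. (1) can be met for all large $L$.*

*In particular, every stably gapped ground state in the trivial phase has the RBM representation of Theorem 1 in a basis whose range is independent of $n$ and $\varepsilon$.*

The change of basis cannot be omitted. Unless the polynomial hierarchy collapses, some constant-depth states have no polynomial-size RBM with small relative error in the computational basis [17]. It also matters that the range is constant. The rotated Hamiltonian then still has finite range, so its local energy can be evaluated in polynomial time in variational Monte Carlo.

***Applications in classical simulation.*** The expansion behind Theorem 1 can be computed term by term, and it tolerates complex couplings.

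**Theorem 3 (Algorithms and analyticity).** *Assume the hypotheses of Theorem 1.*

*(a) Given $H$ and $U$, a deterministic classical algorithm computes the total ground energy to additive error $\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$. The same holds for $\langle\psi|O|\psi\rangle$ when $O$ is an observable of norm at most one and diameter at most $R$.*

*(b) Given $H$ and $U$, a randomized classical algorithm finds a sign layer and an RBM with the size and accuracy in Theorem 1. It takes expected time $\mathrm{poly}(n/\varepsilon)$ and succeeds with probability at least $1-\varepsilon$.*

*(c) Let $H_1$ be Hermitian, with $\|H_1\|_0\le1$ and terms of diameter at most $R$. The ground energy of $H+\lambda H_1$ extends analytically to a complex disk $|\lambda|<\lambda_0$, on which it is $O(n)$. The radius $\lambda_0>0$ is independent of $L$.*

By Theorem 2, these conclusions hold at every stably gapped point of the trivial phase. To our knowledge, neither polynomial running time nor analyticity was previously known in this generality for $D\ge2$. The polynomial-time algorithms for short-time dynamics [18] require terms of bounded size, which quasi-adiabatic generators do not have.

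Part (c) fails without stability. An Ising ferromagnet in a longitudinal field $1/n$ has a gapped product ground state, but a change of order $1/n$ in the field causes a level crossing.

***Outlook.*** We have shown that, for stably gapped Hamiltonians, Walshness controls neural representability even when it is extensive. Its decay under finite-depth circuits identifies the trivial phase, where a polynomial-size RBM can be constructed and sampled.

The polynomial exponents from our proof are large, and the construction says nothing about gradient-based training. We do not know whether representability survives without the stability assumption. A natural next step is to treat symmetry-broken and topological phases, where $N$ would count domain walls or anyons.

## References

[1] M. B. Hastings, J. Stat. Mech. P08024 (2007); Z. Landau, U. Vazirani and T. Vidick, Nat. Phys. **11**, 566 (2015).

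[2] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[3] O. Sharir, A. Shashua and G. Carleo, Phys. Rev. B **106**, 205136 (2022).

[4] OpenAI, *Polynomial PEPS approximation of gapped square-grid ground states*, preprint, github.com/openai/math (2026).

[5] T.-H. Yang, M. Soleimanifar, T. Bergamaschi and J. Preskill, arXiv:2410.23152.

[6] T. J. Osborne, Phys. Rev. A **75**, 032321 (2007).

[7] S. Bravyi, D. DiVincenzo and D. Loss, Commun. Math. Phys. **284**, 481 (2008).

[8] N. Paul, K. Chen, J. K. Jiang, H. Zhao and D. Luo, arXiv:2610.00505.

[9] T. Wang, arXiv:2604.03294.

[10] S. Michalakis and J. P. Zwolak, Commun. Math. Phys. **322**, 277 (2013).

[11] D. A. Yarotsky, Commun. Math. Phys. **261**, 799 (2006).

[12] T. Kennedy and H. Tasaki, Commun. Math. Phys. **147**, 431 (1992).

[13] J. R. Kirkwood and L. E. Thomas, Commun. Math. Phys. **88**, 569 (1983).

[14] J.-P. Kahane, *Some Random Series of Functions* (Cambridge, 1985).

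[15] C. Yin, F. M. Surace and A. Lucas, Phys. Rev. X **15**, 011064 (2025).

[16] M. B. Hastings and X.-G. Wen, Phys. Rev. B **72**, 045141 (2005); S. Bachmann, S. Michalakis, B. Nachtergaele and R. Sims, Commun. Math. Phys. **309**, 835 (2012).

[17] X. Gao and L.-M. Duan, Nat. Commun. **8**, 662 (2017).

[18] D. S. Wild and Á. M. Alhambra, PRX Quantum **4**, 020340 (2023).

[19] J. Haah, M. B. Hastings, R. Kothari and G. H. Low, arXiv:1801.03922.

[20] B. Nachtergaele, R. Sims and A. Young, J. Math. Phys. **60**, 061101 (2019); A. Kapustin and N. Sopenko, J. Math. Phys. **63**, 091903 (2022).

[21] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986); S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge, 2017), Theorem 5.4.

[22] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Theorem 9.21.

[23] R. A. Moser and G. Tardos, J. ACM **57**, 11 (2010); B. Haeupler, B. Saha and A. Srinivasan, J. ACM **58**, 28 (2011).

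[24] R. Bubley and M. Dyer, Proc. 38th FOCS, 223 (1997).

[25] T. Helmuth, W. Perkins and G. Regts, Probab. Theory Relat. Fields **176**, 851 (2020).

# End Matter

## Proof of Theorem 2 and construction of the basis

*1 implies 2.* We use a local version of the block decompositions in Refs. [6,19]. Write $\psi=\mathcal U|+\rangle^{\otimes n}$, where $G(t)$ generates $\mathcal U$, and fix a length $r$. If $L<4r$, a single gate of diameter $O(r)$ undoes $\mathcal U$. Otherwise, partition the torus into boxes with sides between $r$ and $3r$. Give them $2^D$ colors so that distinct boxes of one color are more than $r$ apart.

Let $G_i$ contain the terms of $G$ that meet only colors $1,\dots,i$, and let $\mathcal U_i(t)$ be its evolution, with $\mathcal U_0=1$. Then $\mathcal U$ is the ordered product of the factors $\mathcal U_{i-1}^\dagger\mathcal U_i$. The $i$th factor is generated by
$$\mathcal U_{i-1}(t)^\dagger\,[G_i(t)-G_{i-1}(t)]\,\mathcal U_{i-1}(t).$$
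By Lieb–Robinson bounds [20], this is an interaction with all norms $\|\cdot\|_{p'}$ bounded, whose terms are supported on neighborhoods of the original terms. Each therefore meets a box of color $i$.

Discard the terms of diameter greater than $r/3$. The remaining terms generate one layer of disjoint gates of diameter $O(r)$. The discarded part has $\|\cdot\|_0=O(r^{-p'})$ for every $p'$.

Let $O$ have norm one and support in a ball of radius $O(r)$. Under the truncated dynamics it stays in such a ball. By Duhamel's formula, the truncation thus changes its evolution by $O(r^{D-p'})$. Telescoping over the $2^D$ factors gives a circuit $\mathcal V$ of range $O(r)$ with
$$\|\mathcal U^\dagger O\,\mathcal U-\mathcal V^\dagger O\,\mathcal V\|=O(r^{D-p'}).$$
Taking $O=\mathcal V\,\frac{1-\sigma_j^x}{2}\,\mathcal V^\dagger$ gives $w[\mathcal V^\dagger\psi]=O(r^{D-p'})$.

*2 implies 3* because the threshold in Eq. (1) is a fixed power of $d$.

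*3 implies 1.* Proposition 1 below gives a uniformly gapped finite-range path from the rotated Hamiltonian to a Hamiltonian $H_0\ge\mu N$ that annihilates $|+\rangle^{\otimes n}$. Quasi-adiabatic continuation [16] shows that $U\psi$ is in the trivial phase. So is $\psi$, since a circuit of fixed range is a bounded finite-range evolution. ∎

# Supplemental Material

## I. Overview

Section II derives the inequality $H_0\ge\mu N$. Section III turns it into a convergent expansion. Section IV proves Theorem 1, and Sec. V proves Theorem 3.

The letters $C,c$ denote positive constants that depend only on $D$ and may change from line to line. They never depend on the dimension of a coarse-grained site. We use three standard tools.

**Linear response [16,20].** There is a fixed bounded function $F$, decaying faster than every power, with the following property. Along any path $H_s$ with a unique ground state and gap at least $\mu$,
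$$\frac{d\langle O\rangle}{ds}=i\int F(\mu t)\,\big\langle[e^{itH_s}(\partial_sH_s)e^{-itH_s},O]\big\rangle\,dt.\tag{2}$$

**Cluster expansion [21].** Let *polymers* be nonempty vertex sets in a finite graph of maximum degree $\Delta\ge0$. Two polymers are compatible if they are disjoint and no edge joins them. A *cluster* $\mathcal C$ is a multiset of polymers with connected incompatibility graph, and $\varphi(\mathcal C)$ is its Ursell coefficient. Suppose weights $\xi(\Gamma)$ and numbers $t(\Gamma)\ge0$ satisfy, at every vertex $u$,
$$\sum_{\Gamma\ni u}\|\xi(\Gamma)\|\,e^{|\Gamma|+t(\Gamma)}\le\kappa\le\frac1{\Delta+1}.$$
Then
$$\sum_{\substack{\text{compatible}\\\text{families}}}\prod_\Gamma\xi(\Gamma)=\exp\sum_{\mathcal C}\varphi(\mathcal C)\prod_{\Gamma\in\mathcal C}\xi(\Gamma),\qquad
\sum_{\mathcal C\ni u}|\varphi(\mathcal C)|\prod_{\Gamma\in\mathcal C}\|\xi(\Gamma)\|e^{t(\Gamma)}\le\kappa.\tag{3}$$
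Here $\mathcal C\ni u$ means that some polymer of $\mathcal C$ contains $u$. The first relation is an identity of power series and the second involves only norms. Both therefore hold for weights in any commutative Banach algebra.

**Random signs [22,23].** A degree-$k$ polynomial $f$ in independent uniform signs satisfies $\|f\|_{L^m}\le m^{k/2}\|f\|_{L^2}$ for $m\ge2$.

Suppose events $E$ determined by independent variables have numbers $0<x_E<1$ with $\Pr[E]\le x_E\prod_{E'}(1-x_{E'})$, where $E'$ runs over the other events sharing a variable with $E$. The local lemma says that some assignment avoids all the events. The Moser–Tardos algorithm, run on any subfamily, avoids that subfamily after at most $\sum_Ex_E/(1-x_E)$ resamplings in expectation. Each remaining event $E$ holds in its output with probability at most $x_E$.

## II. From Walshness to an energy inequality

### A. Coarse graining

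Set $\rho=\lceil R\rceil+2d+1$ and partition the torus into a grid of *cells* with sides between $\rho$ and $2\rho$. A *cube* $q$ is a $2\times\dots\times2$ array of cells. From now on, distances are measured in cells.

Every term of $UHU^\dagger$ lies in a cube. Write $\Omega=|+\rangle^{\otimes n}$, and let $\Omega_S$ be its restriction to a set $S$. Dividing $UHU^\dagger$ by $J=(4\rho)^D$ and subtracting a constant gives
$$H'=\sum_qg_q,\qquad\|g_q\|\le2,\qquad\langle\Omega|g_q|\Omega\rangle=0.$$

Undoing $U$ maps a cube term to a term of diameter $O(\rho)$ on the original lattice, and each qubit meets at most $C$ of these terms. Stability therefore provides a number
$$\mu=c_0\,\rho^{-D-p}\le\frac1{2\rho},$$
with $c_0$ depending only on $D,\gamma,\delta,p$, for which the following holds.

> **(S)** Adding to $H'$ a Hermitian term of norm at most $2\mu$ on each cube leaves a unique ground state with gap at least $\mu$.

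For a cell $x$, let $\nu_x=1-|\Omega_x\rangle\langle\Omega_x|$, and put $N=\sum_x\nu_x$. A joint eigenspace of the $\nu_x$ is labeled by its *occupation set* $S=\{x:\nu_x=1\}$. In the ground state $U\psi$ of $H'$,
$$\langle\nu_x\rangle\le\zeta:=(2\rho)^Dw[U\psi].$$

**Lemma 1 (Small creation terms).** *We can write $H'=H_0+V$, where $H_0=\sum_qh_q$ and $V=\sum_qv_q$ have Hermitian cube terms satisfying*
$$h_q\Omega=0,\qquad\|h_q\|\le C,\qquad\langle\Omega|v_q|\Omega\rangle=0,\qquad\|v_q\|\le C\sqrt\zeta.$$

*Proof.* Decompose $g_q\Omega_q=\sum_{\emptyset\ne S\subseteq q}u_{q,S}\otimes\Omega_{q\setminus S}$ by occupation set. Define
$$h_q=g_q-\sum_S\big(|u_{q,S}\rangle\langle\Omega_S|+\text{h.c.}\big),$$
where each summand acts as the identity outside $S$. Then $h_q\Omega=0$ and $\|h_q\|\le C$. The remainder is $V=\sum_S(|u_S\rangle\langle\Omega_S|+\text{h.c.})$, with $u_S=\sum_qu_{q,S}$.

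If $u_S\ne0$, put $O=|\Omega_S\rangle\langle u_S|/\|u_S\|$. The commutator $[O,H']$ has expectation $\|u_S\|$ in $\Omega$ and zero in the eigenstate $U\psi$. It has norm at most $C$ and acts on at most $C$ cells. On those cells the two states are within trace distance $C\sqrt\zeta$. Hence $\|u_S\|\le C\sqrt\zeta$. Assigning each $S$ to one cube containing it defines the $v_q$. ∎

### B. Rigidity of the vacuum

Since $h_q$ is Hermitian and annihilates $\Omega_q$, it connects occupation sets $S$ and $S'$ only if they agree outside $q$ and *both meet* $q$. This rules out a dilute but nonzero density of excitations in a gapped ground state.

**Lemma 2 (Rigidity).** *Suppose $H_0$ has a unique ground state $\phi$ with gap at least $\mu$. Then $\bar\nu=\max_x\langle\phi|\nu_x|\phi\rangle$ is either zero or at least $c\mu^D$.*

*Proof.* Let $x_0$ attain the maximum. For $0<\beta\le1$, define the diagonal operators
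$$M=\sum_xe^{-|x-x_0|}\nu_x,\qquad A=M^\beta.$$
The gap gives $\mu\operatorname{Var}_\phi(A)\le\frac12|\langle[A,[A,H_0]]\rangle|$. Writing $\phi_S$ for the component with occupation set $S$,
$$\langle[A,[A,h_q]]\rangle=\sum_{S,S'}\big(A(S)-A(S')\big)^2\langle\phi_S|h_q|\phi_{S'}\rangle.$$

Put $y_q=e^{-\operatorname{dist}(q,x_0)}$. In a nonzero term, $M(S)$ and $M(S')$ are both at least $y_q/e$ and differ by at most $2^Dy_q$. The mean value theorem gives
$$\big(A(S)-A(S')\big)^2\le C\beta^2A(S)^2\,\frac{y_q}{M(S)},$$
and the same bound holds with $S$ and $S'$ exchanged.

For a given $q$, each $S$ has at most $C$ partners $S'$, and $|\langle\phi_S|h_q|\phi_{S'}\rangle|\le C(\|\phi_S\|^2+\|\phi_{S'}\|^2)$. Moreover, the sum of $y_q$ over cubes meeting $S$ is at most $CM(S)$. Summing over $q$ yields
$$\mu\operatorname{Var}_\phi(A)\le C\beta^2\langle A^2\rangle.$$

Choose $\beta=c\sqrt\mu$ small enough that this implies $\langle A^2\rangle\le2\langle A\rangle^2$. Since
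$$\nu_{x_0}\le A\le\sum_xe^{-\beta|x-x_0|}\nu_x,$$
we obtain $\bar\nu\le C\beta^{-2D}\bar\nu^2$, which proves the claim. ∎

**Proposition 1 (Energy inequality).** *If $\zeta\le c\mu^{4D+2}$, then $H_0+sV$ has a unique ground state with gap at least $\mu$ for $0\le s\le1$, and*
$$H_0\ge\mu N.\tag{4}$$

*Proof.* Lemma 1 gives $\|v_q\|\le\mu$, so the first claim follows from (S). The Lieb–Robinson bound for this path gives
$$\sum_q\|[v_q(t),\nu_x]\|\le C\sqrt\zeta\,(1+|t|)^D.$$
By Eq. (2), the ground state of $H_0$ has $\bar\nu\le\zeta+C\mu^{-D-1}\sqrt\zeta$. This lies below the nonzero alternative in Lemma 2. The ground state of $H_0$ is therefore $\Omega$.

By (S), $H_0-zN$ has a unique ground state for every $0\le z\le\mu$. The vector $\Omega$ is an eigenvector with eigenvalue zero throughout, and it is the ground state at $z=0$. By continuity it remains the ground state at $z=\mu$, which is Eq. (4). ∎

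## III. From the energy inequality to a convergent expansion

### A. Interpolation in the chemical potential

Group the cells into a grid of *blocks* with sides between $\ell$ and $2\ell$, where the integer $\ell\ge1/\mu$ will be fixed below. Blocks are adjacent if they touch, including at a corner. Put
$$v_*=\ell^{-D-1}e^{-\mu\ell}\le\mu.$$
Call $V=\sum_qv_q$ *admissible* if $\langle\Omega|v_q|\Omega\rangle=0$ and $\|v_q\|\le v_*$ for all $q$. It need not be Hermitian.

**Proposition 2 (Block expansion).** *Assume Eq. (4) and let $V$ be admissible. Then*
$$e^{-\ell(H_0+V)}=\sum_XT_X,\qquad\|T_X\|\le\eta^{|X|},\qquad\eta=e^{C-c\mu\ell},\tag{5}$$
*where $X$ runs over sets of blocks. Each $T_X$ is a tensor product of the vacuum projector outside $X$ and one operator on each connected component of $X$. That operator depends only on the component.*

*Proof.* Let $z_0\ge1$ be a constant depending only on $D$, to be chosen below. Define
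$$H(z)=H_0+zN+e^{-\ell z/z_0}V,\qquad-\mu\le\operatorname{Re}z\le z_0.$$
Let $P_Y$ project onto the vacuum outside a set of blocks $Y$, and put
$$K_Y(z)=P_Y\,e^{-\ell P_YH(z)P_Y},\qquad T_X(z)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}K_Y(z).$$
Möbius inversion gives $\sum_XT_X(z)=e^{-\ell H(z)}$.

A term on a cube disjoint from $Y$ vanishes when compressed by $P_Y$. Every other cube meets exactly one component of $Y$. Thus $K_Y$ factorizes over components, and so does $T_X$.

The function $T_X(z)$ is analytic and bounded on the strip. We estimate it on the two edges.

*Left edge.* Let $\operatorname{Re}z=-\mu$. At most $C\ell^D|Y|$ cubes meet $Y$, and each term of $e^{-\ell z/z_0}V$ has norm at most $\ell^{-D-1}$. By Eq. (4), the Hermitian part of $P_YH(z)P_Y$ is at least $-C|Y|/\ell$. Hence $\|K_Y\|\le e^{C|Y|}$, and
$$\|T_X(z)\|\le e^{C|X|}.\tag{6}$$

*Right edge.* Let $\operatorname{Re}z=z_0$. Expand $K_Y$ in a Dyson series around $zN$, inserting the projectors onto occupation sets between successive factors. A term is a *history* $S(t)$, $0\le t\le\ell$, with vertices of type $h$ or $v$ on specified cubes. The operator $K_Y$ sums the histories that stay in $Y$. Therefore $T_X$ sums those whose set of visited blocks is exactly $X$.

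If a history has $n_h$ vertices of type $h$ and $n_v$ of type $v$, define its cost as
$$I=n_h+\ell\,n_v+\int_0^\ell|S(t)|\,dt.$$
We claim that every history in $T_X$ has $I\ge\ell|X|/5^D$.

For $b\in X$, let $b^+$ be the set of cells within distance $\ell$ of $b$. If $b^+$ is occupied at all times, or contains the cube of a $v$ vertex, it contributes at least $\ell$ to the cost. Otherwise, consider $\min\{\ell,\operatorname{dist}(S(t),b)\}$. It equals $0$ at some time and $\ell$ at another. Only a vertex whose cube lies inside $b^+$ can change it. An $h$ vertex changes it by at most one, because its cube is occupied both before and after. So $b^+$ contains at least $\ell$ vertices of type $h$. The claim follows because we can select at least $|X|/5^D$ blocks of $X$ with disjoint sets $b^+$.

Now bound each history by the product of the norms of its factors, and multiply by $e^I$. The sum over histories from $S$ to $S'$ is then at most $(e^{\ell\mathcal L})_{S'S}$. Here $\mathcal L$ is the symmetric matrix, indexed by occupation sets in $X$, obtained by adding:

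- $-(z_0-1)|S|$ on the diagonal;
- a constant $C$ for each transition allowed to an $h$ vertex;
- $\ell^{-D-1}$ for each transition within a cube that meets $X$.

The row of $\mathcal L$ indexed by $S$ sums to at most
$$-(z_0-1)|S|+C|S|+C|X|/\ell.$$
Choose $z_0\ge C+1$. The off-diagonal entries are nonnegative, so the largest eigenvalue of $\mathcal L$ is at most $C|X|/\ell$. The norm of a block operator is at most the norm of its matrix of block norms. Hence
$$\|T_X(z)\|\le e^{(C-\ell/5^D)|X|}.\tag{7}$$

Finally, apply the three-lines theorem to each matrix element of $T_X(z)$ between unit vectors. At $z=0$ it gives the geometric mean of Eqs. (6) and (7), with weight $\mu/(z_0+\mu)\ge c\mu$ on Eq. (7). This proves Eq. (5). ∎

### B. Choice of scales

A block contains at most $m=(4\rho\ell)^D$ qubits. Set
$$\ell=\lceil C_1\mu^{-1}\log(1/\mu)\rceil.$$
Then $\eta\le e^C\mu^{cC_1}$ and $m\le(8C_1\mu^{-3})^D$. Since $\mu\le1/2$, we can choose $C_1$, depending only on $D$, so that
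$$B:=\eta^{-1/2}\ge400\,e^2\sqrt m.\tag{8}$$
We may also assume that $m$ and $1/\eta$ exceed any prescribed constant depending on $D$.

For this choice $v_*\ge\mu^C$. A condition of the form $\zeta\le\mu^C$ therefore ensures both the hypothesis of Proposition 1 and $\|v_q\|\le v_*/2$ in Lemma 1. Because $\zeta=(2\rho)^Dw[U\psi]$ and $\mu=c_0\rho^{-D-p}$, this condition follows from Eq. (1) for suitable $w_0$ and $a$. We fix those values from now on.

### C. Exponential form of the ground state

Every vector decomposes as $\chi=\sum_X\chi_X$, where $\chi_X$ is orthogonal to the vacuum on each block of $X$ and equals the vacuum elsewhere. Define the product of $\chi_X$ and $\chi'_Y$ to be the tensor product of their excited parts if $X\cap Y=\emptyset$, and zero otherwise. With the norm $\sum_X\|\chi_X\|$, this makes the Hilbert space a commutative Banach algebra with unit $\Omega$. We call $\langle\Omega|\chi\rangle$ the scalar part of $\chi$. It is multiplicative.

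Let $\tau(X)$ be the smallest size of a connected set of blocks containing $X$. At most $C^k$ sets $X$ contain a given block and have $\tau(X)=k$.

**Proposition 3 (Ground state).** *For Hermitian admissible $V$, the ground state of $H_0+V$ is proportional to $\exp\big(\sum_{X\neq\emptyset}c_X\big)$ in this algebra, where $c_X$ is excited exactly on $X$ and*
$$\sum_{X\ni b}\|c_X\|\,B^{\tau(X)}\le1\quad\text{for every block }b.\tag{9}$$

*Proof.* By Proposition 2,
$$e^{-k\ell(H_0+V)}\Omega=\sum_{X_1,\dots,X_k}T_{X_1}\cdots T_{X_k}\Omega.$$
Associate to each term the space-time set $\{(b,i):b\in X_i\}$. Two points are adjacent if their blocks are equal or adjacent and their times differ by at most one. Let polymers be the connected space-time sets, and let $\xi(\Gamma)$ be the term associated with $\Gamma$.

Every term is the algebra product of the weights of its components. Indeed, each $T_X$ factorizes in space, and a vacuum projector separates any two visits to one block by different components.

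The vector $\xi(\Gamma)$ is excited only on blocks that $\Gamma$ contains at time $1$. Its algebra norm is at most $(2\eta)^{|\Gamma|}$. There are at most $C^j$ polymers of size $j$ through a point. For small $\eta$, Eq. (3) thus applies with $e^{t(\Gamma)}=B^{|\Gamma|}$. It gives
$$e^{-k\ell(H_0+V)}\Omega=e^{F_k}\exp\Big(\sum_{X\ne\emptyset}c^{(k)}_X\Big),$$
where $F_k$ is the scalar part of the sum over clusters.

A cluster contributing to $c_X^{(k)}$ contains $(b,1)$ for every $b\in X$. Its spatial projection is connected, so its total size is at least $\tau(X)$. The bound in Eq. (3) therefore implies Eq. (9), uniformly in $k$. It also shows that $c_X^{(k)}$ converges to a limit $c_X$, uniformly over admissible $V$.

Scalar parts of weights are invariant under time translation. Hence $F_{k+1}-F_k$ converges to $-\ell E$, where
$$E=-\frac1\ell\sum_{\mathcal C\text{ meeting time }1}\varphi(\mathcal C)\prod_{\Gamma\in\mathcal C}\langle\Omega|\xi(\Gamma)\rangle\tag{10}$$
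and the clusters lie at times $1,2,\dots$. It follows that $\exp(\sum_Xc_X)$ is an eigenvector of $e^{-\ell(H_0+V)}$ with eigenvalue $e^{-\ell E}$. It is nonzero, since its scalar part is one.

To identify it, replace $V$ by $sV$ for $0\le s\le1$. The eigenvector and $E$ are continuous in $s$, and at $s=0$ they equal $\Omega$ and $0$. Each $H_0+sV$ differs from $H'$ by cube terms of norm at most $2v_*\le2\mu$, so (S) gives a unique ground state throughout. The eigenvector is therefore the ground state for all $s$, and $E$ is its energy. ∎

## IV. From the expansion to RBMs

Apply Proposition 3 to $H'$, whose ground state is $U\psi$. Expand each $c_X$ in the $\sigma^x$ basis, with coefficients $c_X(\boldsymbol r)$. The restriction $\boldsymbol r_b$ is nonzero for every $b\in X$.

Let $\Theta$ multiply the Walsh mode $\boldsymbol r_b$ of block $b$ by a sign $\theta_b(\boldsymbol r_b)$, with $\theta_b(\boldsymbol 0)=1$. The amplitudes of $\Psi=\Theta U\psi$ are then
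$$\Psi(\boldsymbol s)\propto\sum_{\substack{\text{families of}\\\text{disjoint }X}}\prod_Xf_X(\boldsymbol s),\qquad
f_X(\boldsymbol s)=\sum_{\boldsymbol r}c_X(\boldsymbol r)(-1)^{\boldsymbol r\cdot\boldsymbol s}\prod_{b\in X}\theta_b(\boldsymbol r_b).\tag{11}$$
Each $f_X$ depends only on the spins in $X$.

**Lemma 3 (Choice of signs).** *The signs can be chosen so that, for every nonempty $X$,*
$$\|f_X\|_\infty\le(4\sqrt m)^{\tau(X)}\|c_X\|.\tag{12}$$

*Proof.* Choose the signs of nonzero modes independently and uniformly. For fixed $\boldsymbol s$, the value $f_X(\boldsymbol s)$ is a polynomial of degree $|X|$ in the signs, with $L^2$ norm $\|c_X\|$. Its $L^m$ norm is at most $m^{|X|/2}\|c_X\|$. By Markov's inequality, it exceeds the bound in Eq. (12) with probability at most $4^{-m\tau(X)}$.

There are at most $2^{m|X|}$ spin configurations on $X$. The event $E_X$ that Eq. (12) fails thus has probability at most $2^{-m\tau(X)}$. It depends only on the signs in $X$.

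Put $x_X=2^{-m\tau(X)/2}$. For large $m$ we have $\sum_{X\ni b}x_X\le1/2$, so
$$x_X\prod_{Y:\,Y\cap X\ne\emptyset}(1-x_Y)\ge x_X\,2^{-|X|}\ge\Pr[E_X].$$
The local lemma applies. ∎

*Proof of Theorem 1.* Choose the signs as in Lemma 3. Equations (8), (9) and (12) give
$$\sum_{X\ni b}\|f_X\|_\infty\,e^{|X|+\tau(X)}\le\sum_{X\ni b}\|c_X\|\,(B/100)^{\tau(X)}\le\frac1{100}.\tag{13}$$

Apply Eq. (3) to Eq. (11), with $\Delta=0$ and weights in the algebra of functions of $\boldsymbol s$. Write $K_{\mathcal C}=\varphi(\mathcal C)\prod_{X\in\mathcal C}f_X$ and $\tau(\mathcal C)=\sum_{X\in\mathcal C}\tau(X)$. We obtain
$$\Psi(\boldsymbol s)\propto\exp\sum_{\mathcal C}K_{\mathcal C}(\boldsymbol s),\qquad\sum_{\mathcal C\ni b}\|K_{\mathcal C}\|_\infty\,e^{\tau(\mathcal C)}\le\frac1{100}.\tag{14}$$
In particular, no amplitude vanishes.

Keep the clusters with $\tau(\mathcal C)\le k=\lceil\log(n/\varepsilon)\rceil$. The omitted terms sum to at most $\varepsilon/100$ for every $\boldsymbol s$, so the relative error is at most $\varepsilon$.

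Each retained term depends on the spins in a connected set of at most $k$ blocks. The truncated exponent therefore contains at most
$$n\,C^k\,2^{mk}=\mathrm{poly}(n/\varepsilon)$$
Walsh monomials, each of degree at most $mk$. The one-hidden-unit lemma of Ref. [8] states that $\exp(\lambda\prod_{j\in A}x_j)$, for any complex $\lambda$, is proportional to an RBM with at most one hidden unit, connected only to $A$. Multiplying these factors gives the required RBM.

For sampling, change the spins in one block $b'$. The conditional Born distribution of another block $b$ changes in total variation by at most $4\sum_{\mathcal C\ni b,b'}\|K_{\mathcal C}\|_\infty$. By Eq. (14), these changes sum over $b$ to at most $1/25$. Path coupling [24] gives mixing time $O(n\log n)$. ∎

## V. Algorithms and analyticity

*Proof of Theorem 3.*

(c) Rotate and rescale $H_1$ as in Sec. II, and subtract the vacuum expectation from each cube term. For complex $|\lambda|<\lambda_0=cv_*$, adding these terms times $\lambda$ to $V$ keeps it admissible. Every polymer weight is entire in $\lambda$.

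The convergence estimates in Sec. III did not use Hermiticity of $V$. Equation (10) therefore converges uniformly on this disk to an analytic function of modulus at most $n/\ell$. For real $\lambda$ it is the ground energy, by Proposition 3. Restoring the scale $J$ and the subtracted constants proves (c).

(a) Truncate Eq. (10) to clusters of total size at most $k$. By Eq. (3), the error is at most $nB^{-k}$, so $k=O(\log(n/\varepsilon))$ suffices.

On a graph of bounded degree, these clusters and their Ursell coefficients can be listed in time $\mathrm{poly}(n)\,e^{O(k)}$ [25]. Each weight is computed from the definition of $T_X$, using matrices of dimension at most $2^{mk}$ and polynomially many bits of precision. The total time is $\mathrm{poly}(n/\varepsilon)$.

For an observable $O$, the same algorithm applies to $H+\lambda O$ with $|\lambda|<\lambda_0$. For $|\lambda|\le\gamma/4$, its ground energy differs from that of $H$ by $\lambda\langle O\rangle+O(\lambda^2/\gamma)$. A finite difference with $\lambda$ of order $\varepsilon$ gives $\langle O\rangle$.

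(b) Let $k=\lceil\log(n/\varepsilon)\rceil$. Using the expansion in Proposition 3, we can compute every $c_X$ with $\tau(X)\le k$ to any prescribed inverse-polynomial accuracy, as in (a). Define the events $E_X$ with these approximations when $\tau(X)\le k$, and with the exact vectors otherwise. The estimates in Lemma 3 are unchanged.

Run the Moser–Tardos algorithm on the events with $\tau(X)\le k$. There are polynomially many, each can be checked in time $2^{O(mk)}$, and the expected number of resamplings is $O(n)$. For large $m$, the probability that the output violates one of the remaining conditions is at most
$$\sum_{\tau(X)>k}x_X\le ne^{-k}\le\varepsilon.$$

An error in $c_X$ is amplified by at most $2^{mk}$ in $f_X$ and in the right side of Eq. (12). With sufficient inverse-polynomial accuracy, the exact functions therefore satisfy Eq. (13) with $1/50$ in place of $1/100$, which is enough for the proof of Theorem 1. Finally, we list the clusters with $\tau(\mathcal C)\le k$, compute the Walsh transform of each $K_{\mathcal C}$ on its at most $mk$ spins, and convert the monomials into hidden units. Each of these steps takes polynomial time. ∎
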